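# On recovering missing values for sequences from arbitrarily located observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies error-free recovery of square-summable sequences by time invariant kernels, with the error measured uniformly in time. It asks how many observations guarantee recoverability regardless of their location. Let $n(N)$ be the number of observed lags in $[-N,N]$. A nonzero class that is recoverable from every set with $n(N)\ge\phi(N)$ for all large $N$ exists if and only if $\phi(N)/\sqrt N$ is unbounded. If the bound is assumed only for infinitely many $N$, and $\phi$ grows regularly, then the criterion is $\sum N^2/\phi(N)^4<\infty$ for real kernels and $\sum N/\phi(N)^3<\infty$ for complex kernels. The critical exponents are therefore $1/2$, $3/4$ and $2/3$. Each class obtained is shift invariant, dense in $\ell_2$, and generated by a sequence whose Z-transform is bounded away from zero. The kernels depend on the set of observations and are obtained by duality.

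**Key words:** data recovery, pathwise setting, sparse observations, completeness of translates, Z-transform, restricted invertibility.

## I. Introduction

Recovery of missing data is usually explained by a degeneracy of the spectrum. For a stationary Gaussian process, one missing value can be recovered without error exactly when the reciprocal of the spectral density is not integrable (Kolmogorov [1]). Dokuchaev [2] obtained a pathwise counterpart. If the Z-transform of a square-summable sequence vanishes mildly at periodically located points, then convolution kernels recover a block of missing values, with an error that tends to zero uniformly in time.

Much sparser observations suffice if their location is known before the class is chosen. It was shown in [3] that, under mild conditions, a prescribed infinite set of observations admits a dense class recoverable by time dependent kernels. Results on completeness of translates have the same form: a set is given, and a generator is constructed for it [4], [5], [6], [7]. In particular, every unbounded set admits a generator in $L_p(\mathbb R)$ for $p>2$ [6]. Universal sampling provides one specially arranged set that serves many spectra [8], [9]. In the other direction, the translates of a Gaussian span $L_2(\mathbb R)$ along all sufficiently thick sets [10], but no set of integers is thick enough.

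In the setting of [2], however, one does not choose which data are lost. This suggests the following question. *Can one class be recoverable from every sufficiently large set of observations, and how large must the sets be?*

Classes defined by a degeneracy of the spectrum always fail on some arithmetic progression (Proposition 2). Nevertheless, the definition of recoverability from [2] admits classes for which far fewer observations suffice, wherever they lie. The present paper finds the exact thresholds. If the number of observations in $[-N,N]$ is bounded below for all large $N$, the threshold is $N^{1/2}$ (Theorem 1). If it is bounded below only for infinitely many $N$, the threshold is $N^{3/4}$ for real kernels and $N^{2/3}$ for complex ones, with an exact series test for regularly growing bounds (Theorem 2). We are not aware of earlier results on these thresholds.

Two known tools are used: the restricted invertibility theorem of Bourgain and Tzafriri [11] and Maurey's sampling argument [12]. The use of a random filter is familiar from compressive sensing [13].

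## II. Some definitions and background

Sequences are indexed by $\mathbb Z$ and take values in $\mathbb K$, where $\mathbb K=\mathbb R$ or $\mathbb K=\mathbb C$. We put $\kappa=1$ in the first case and $\kappa=2$ in the second. We write $\|\cdot\|_p$ for the norm of $\ell_p$, $\circ$ for convolution, $\delta_s$ for the unit impulse at $s$, and $|F|$ for the cardinality of a finite set. The Z-transform of $x\in\ell_2$ is $X(e^{\mathrm i\omega})=\sum_t x(t)e^{-\mathrm i\omega t}$.

### The setting of the recovery problem

Let $\Lambda\subset\mathbb Z\setminus\{0\}$ be the set of observed lags, and let $n_\Lambda(N)=|\Lambda\cap[-N,N]|$. Let $\mathcal H_\Lambda$ be the set of kernels $h\in\ell_2$ supported on $-\Lambda$. Such a kernel estimates $x(t)$ by
$$(h\circ x)(t)=\sum_{\lambda\in\Lambda}h(-\lambda)x(t+\lambda).$$

**Definition 1.** A class $\mathcal Y\subset\ell_2$ is *$\Lambda$-recoverable* if there are $h_j\in\mathcal H_\Lambda$ such that $\|x-h_j\circ x\|_\infty\to0$ for each $x\in\mathcal Y$. It is *uniformly $\Lambda$-recoverable* if the convergence can be made uniform over $\mathcal Y$.

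For $\Lambda=\{t:|t|>2m\}$, this is the definition from [2]. That paper applies real kernels to complex sequences, which reduces to the case $\mathbb K=\mathbb R$ by taking real and imaginary parts.

For $x\in\ell_2$, consider the outputs of the filter $x$ with summable inputs:
$$\mathcal Y(x)=\{x\circ y:\ y\in\ell_1\},\qquad \mathcal U(x)=\{x\circ y:\ \|y\|_1\le1\}.$$
The class $\mathcal Y(x)$ is linear and shift invariant. By Wiener's theorem, it is dense in $\ell_2$ if $X\ne0$ a.e. We will use the following standard duality.

**Proposition 1.** *For $x\in\ell_2$,*
$$\inf_{h\in\mathcal H_\Lambda}\|x-h\circ x\|_\infty=\max\big\{|(x\circ y)(0)|:\ \|y\|_1\le1,\ (x\circ y)|_\Lambda=0\big\}.\tag{1}$$
*If this value is zero, then $\mathcal Y(x)$ is $\Lambda$-recoverable and $\mathcal U(x)$ is uniformly $\Lambda$-recoverable, by finitely supported kernels.*

Restrictions on the size of the Z-transform cannot produce the classes that we seek.

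**Proposition 2.** *Let $\mathbb K=\mathbb C$. Let $\mathcal Y\subset\ell_2$ contain some $x\ne0$ together with all $x'$ such that $|X'|\le|X|$ a.e. Then, for all large $q$, the class $\mathcal Y$ is not $(q\mathbb Z+1)$-recoverable.*

This applies to the classes from [2] and to classes of band-limited sequences.

## III. The main results

### Observations counted at all large scales

**Theorem 1.** *Let $\phi:\mathbb N\to(0,\infty)$.*

*(i) If $\phi(N)/\sqrt N$ is unbounded, then there is a real $x\in\ell_2$ with $\operatorname{Re}X\ge1$ a.e. such that $\mathcal Y(x)$ is $\Lambda$-recoverable for every $\Lambda$ with*
$$\liminf_{N\to\infty} n_\Lambda(N)/\phi(N)>0.$$

*(ii) If $\phi(N)/\sqrt N$ is bounded, then, for every nonzero $x\in\ell_2$, there is a set $\Lambda$ with $n_\Lambda(N)\ge\phi(N)$ for all large $N$ such that $\{x\}$ is not $\Lambda$-recoverable.*

### Observations counted at infinitely many scales

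We call $\phi:\mathbb N\to(0,\infty)$ *regular* if $\phi(N)/N^\gamma$ is nondecreasing for some $\gamma>1/2$ and $\phi(N)=O(N^{\gamma'})$ for some $\gamma'<1$. Put
$$\psi(N)=N^{1/\kappa}\phi(N)^{-1-1/\kappa}.$$
Thus $\psi^2=N^2/\phi^4$ for $\mathbb K=\mathbb R$, and $\psi^2=N/\phi^3$ for $\mathbb K=\mathbb C$.

**Theorem 2.** *Let $\phi$ be regular.*

*(i) If $\sum_N\psi(N)^2<\infty$, then there is $x\in\ell_2$ with $\operatorname{Re}X=1$ a.e. such that $\mathcal Y(x)$ is $\Lambda$-recoverable for every $\Lambda$ with*
$$\limsup_{N\to\infty} n_\Lambda(N)/\phi(N)>0.$$

*(ii) If $\sum_N\psi(N)^2=\infty$, then, for every nonzero $x\in\ell_2$, there is a set $\Lambda$ with $n_\Lambda(N)\ge\phi(N)$ for infinitely many $N$ such that $\{x\}$ is not $\Lambda$-recoverable.*

In part (i) of both theorems, we prove that $x\circ y$ cannot vanish on $\Lambda$ for a nonzero $y\in\ell_1$. Hence $\mathcal U(x)$ is uniformly $\Lambda$-recoverable. Moreover, for each of these sets $\Lambda$, the translates $\{x(\cdot+\lambda)\}_{\lambda\in\Lambda}$ are complete in the space $c_0$ of sequences tending to zero.

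### On the origin of the exponents

The following count is only a guide to the proofs. By (1), recovery fails if summable changes of an input $y$ can create many zeros of $x\circ y$. At distance $N$ from the origin, typical values of a square-summable sequence are at most about $N^{-1/2}$. Cancelling $n$ of them costs $nN^{-1/2}$ in $\ell_1$, which gives the exponent $1/2$.

If the scale can be chosen freely, one can first subtract a small multiple of a shifted copy of the sequence. This reduces about $n=\eta^\kappa N$ values by a factor $\eta$. The cost falls to $n(n/N)^{1/\kappa}N^{-1/2}$, which gives the exponents $3/4$ and $2/3$.

## IV. Some examples

**Example 1.** By Theorem 1, one dense class is recoverable from every set $\{\lambda_1<\lambda_2<\dots\}$ of positive lags with $\lambda_k=O(k^2/\log k)$. No nonzero sequence is recoverable from all such sets with $\lambda_k=O(k^2)$, since the set constructed in part (ii) consists of positive lags.

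**Example 2.** Let $\xi_t$ be independent and uniform on $[-1,1]$. Put $x(0)=1$ and $x(\pm t)=\pm\xi_t/(3t^{0.6})$ for $t\ge1$. Almost surely, $X$ is continuous, by the Paley–Zygmund theorem [14], and $|X|\ge1$.

The proof of Theorem 2(i) shows that, almost surely, $\mathcal Y(x)$ is recoverable from every $\Lambda$ with $n_\Lambda(N)\ge N^{0.81}$ infinitely often. This covers simultaneously all sets of positive upper density and all sets of primes of positive relative upper density.

## V. Proofs

*Proof of Proposition 1.* Since $\|h\circ x\|_\infty\le\|h\|_2\|x\|_2$, finitely supported kernels give the same infimum. This infimum is the distance in $c_0$ from $x$ to the span of $\{x(\cdot+\lambda)\}_{\lambda\in\Lambda}$. The functionals on $c_0$ have the form $f\mapsto(f\circ y)(0)$ with $y\in\ell_1$, so (1) follows from the Hahn–Banach theorem. The last statement follows from
$$\|x\circ y-h\circ x\circ y\|_\infty\le\|x-h\circ x\|_\infty\|y\|_1.\qquad\Box$$

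*Proof of Proposition 2.* Choose $\varepsilon>0$ such that $E=\{\omega:|X(e^{\mathrm i\omega})|\ge\varepsilon\}$ has positive measure. For large $q$, so does $E\cap(E-2\pi/q)$. Take a subset of this intersection that has positive measure and lies in an arc shorter than $2\pi/q$. Let $g$ be the inverse Z-transform of its indicator. Then
$$x'(t)=\varepsilon g(t)\big(1-e^{2\pi\mathrm i(t-1)/q}\big)$$
satisfies $|X'|\le|X|$, vanishes on $q\mathbb Z+1$, and has $x'(0)\ne0$. $\Box$

### Auxiliary statements

For $f\in\ell_2$, we have the Hardy-type bound
$$\sum_{k\ge0}2^{-k}\Big(\sum_{|t|\le2^k}|f(t)|\Big)^2<\infty.\tag{2}$$
It follows from the Cauchy–Schwarz inequality on dyadic blocks and Young's inequality for convolution with a geometric sequence.

For finite $S,F\subset\mathbb Z$, let $T(S,F)$ be the matrix $(x(t-s))_{t\in S,\,s\in F}$. We say that it is *$c$-onto* if $\|T(S,F)^*v\|_2\ge c\|v\|_2$ for all $v$. In this case it has a right inverse of norm at most $1/c$. Hence, for any data $d$ on $S$, there is $w$ supported on $F$ such that
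$$(x\circ w)|_S=d,\qquad\|w\|_1\le c^{-1}|F|^{1/2}\|d\|_2.\tag{3}$$

We use the restricted invertibility theorem [11, Theorem 1.2] in the following form. There is an absolute $c>0$ such that, if $B$ is a linear map from $\ell_2^n$ to a Hilbert space over $\mathbb K$ with $\|B\delta_t\|=1$ for all $t$, then $\|Bv\|\ge c\|v\|_2$ for all $v$ supported on some fixed set of at least $cn/\|B\|^2$ coordinates.

**Lemma 1.** *Let $x\in\ell_2$ and $x(0)=1$. There is $\alpha\in(0,1]$ such that every finite $F\subset\mathbb Z$ has a subset $\widetilde F$ with $|\widetilde F|\ge\alpha|F|$ for which $T(\widetilde F,F)$ is $\alpha$-onto.*

*Proof.* Choose $L$ with $\sum_{|t|\ge L}|x(t)|^2\le1/16$. Some residue class modulo $L$ meets $F$ in a set $G$ with $n=|G|\ge|F|/L$. Write $T(G,G)^*=I+R$. The columns of $R$ have norms at most $1/4$, so at most $n/16$ singular values of $R$ exceed $1$.

Let $\Pi$ be the orthogonal projection whose kernel is spanned by the corresponding left singular vectors. Then
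$$\|\Pi(I+R)\|\le2,\qquad\sum_{t\in G}\|(I-\Pi)\delta_t\|_2^2\le n/16.$$
At least $3n/4$ indices satisfy $\|(I-\Pi)\delta_t\|_2\le1/2$. For these indices, $\|\Pi(I+R)\delta_t\|_2\ge1/4$. After normalization, these columns form a matrix of norm at most $8$.

Restricted invertibility now gives an absolute $c'>0$ and a set $\widetilde F\subset G$ with $|\widetilde F|\ge c'n$ such that
$$\|T(\widetilde F,F)^*v\|_2\ge\|\Pi(I+R)v\|_2\ge c'\|v\|_2$$
for all $v$ supported on $\widetilde F$. $\Box$

Recoverability of $\{x\}$ is not affected by shifts or by nonzero scalar factors. In the proofs of parts (ii), we therefore assume that $x(0)=1=\|x\|_\infty$. By (1), it suffices there to find $y\in\ell_1$ such that $(x\circ y)(0)=1$ and $x\circ y$ has enough zeros.

### Proof of Theorem 1(i)

Consider the rational-valued periodic sequences $p$ that have a period $q$ with
$$\sum_{t=1}^{q-1}|p(t)|<p(0)<1.\tag{4}$$
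List them as $p_1,p_2,\dots$, repeating each infinitely often. Put $x_0=\delta_0$ and $N_0=1$. For $j\ge1$, choose successively $N_j\ge j^2N_{j-1}$ such that
$$\phi(N_j)N_j^{-1/2}\ge j2^j\sum_{l<j}\|x_l\|_1,\tag{5}$$
and define
$$b_j=2^{-j}N_j^{-1/2},\qquad w_j(t)=\Big(1-\frac{|t|}{2N_j}\Big)_+,\qquad x_j=b_jw_jp_j.$$
Since $\|x_j\|_2\le2^{1-j}$, the sum $x=\sum_{j\ge0}x_j$ belongs to $\ell_2$.

By (4), the discrete Fourier coefficients of $p_j$ have positive real parts. The transform of $x_j$ is a combination of shifted Fejér kernels with these coefficients, multiplied by $b_j$. Hence $\operatorname{Re}X\ge1$ a.e.

Let $y\in\ell_1$ be nonzero. For large $q$, its periodization modulo $q$ is nonzero. Each of the $q$ linear maps $p\mapsto(p\circ y)(t)$ on real $q$-periodic sequences is then nonzero. Condition (4) defines a nonempty open set, so some $p$ in our list satisfies $\min_t|(p\circ y)(t)|=4c>0$.

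Let $j\to\infty$ through the indices with $p_j=p$. Since $|w_j(t-s)-w_j(t)|\le\min(1,|s|/N_j)$, we have, uniformly in $t$,
$$(x_j\circ y)(t)=b_j\big(w_j(t)(p\circ y)(t)+o(1)\big).$$
In addition, $\sum_{l>j}\|x_l\|_\infty\le b_j/j$. Thus, for large $j$,
$$\Big|\sum_{l\ge j}(x_l\circ y)(t)\Big|\ge cb_j,\qquad|t|\le N_j.$$
At each zero of $x\circ y$ in this interval, $|\sum_{l<j}x_l\circ y|\ge cb_j$ as well. By (5), the number of these zeros is at most
$$\frac{\|y\|_1}{cb_j}\sum_{l<j}\|x_l\|_1\le\frac{\|y\|_1}{cj}\,\phi(N_j).$$
So $x\circ y$ cannot vanish on a set $\Lambda$ with $\liminf n_\Lambda/\phi>0$. Proposition 1 completes the proof. $\Box$

### Proof of Theorem 1(ii)

Fix a positive integer $A$. We create $\alpha A2^k$ zeros in $[4^k,2\cdot4^k)$ for every $k\ge k_0$, where $k_0$ is large. The constants $C$ may depend on $x$ and $A$, but not on $k$ or $k_0$.

*Step 1: two kinds of scales.* For $k\ge1$, put
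$$\varepsilon_k=2^{-k}\sum_{|t|\le2\cdot4^k}|x(t)|>0.$$
By (2), $\sum\varepsilon_k^2<\infty$. Direct cancellation at scale $k$ will cost $C\varepsilon_k$, which need not be summable. We will reduce the cost to $C\varepsilon_k^2$ at enough scales.

Call $k$ *good* if there is $i<k$ such that
$$\varepsilon_i\ge\varepsilon_k/2,\qquad2^i\ge\varepsilon_k^{-5},\qquad2^{k-i}\ge\varepsilon_k^{-5}.\tag{6}$$
For $j\ge1$, list the indices with $2^{-j}<\varepsilon_k\le2^{1-j}$ as $k_1<k_2<\dots$. If $l\ge10j$, then $k_l$ is good, with $i=k_{5j}$. Put $\beta_k=\varepsilon_k^2$ for good $k$ and $\beta_k=\varepsilon_k$ otherwise. Since $\sum j2^{-j}<\infty$, we obtain
$$\sum_k\beta_k<\infty.\tag{7}$$

Let $k$ be large and good, and write $\varepsilon=\varepsilon_k$. We claim that there are $b>0$ and $P\subset[-4^{k-1},4^{k-1}]$ such that
$$b\le|x|\le2b\ \text{ on }P,\qquad b|P|\ge\varepsilon^{-3},\qquad|P|\le2^k.\tag{8}$$

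Take $i$ from (6). The sum of $|x(t)|$ over $|t|\le2\cdot4^i$ is at least $\varepsilon2^i/2$. The terms smaller than $\varepsilon2^{-i}/20$ contribute at most $\varepsilon2^i/4$. The other terms lie in at most $Ci$ ranges $[b,2b)$ with $\varepsilon2^{-i}/20\le b\le1$. One of these ranges therefore contains at least $\varepsilon2^i/(Cib)$ terms.

This number exceeds $\varepsilon^{-3}/b$, because $\varepsilon^{-4}\le2^{4i/5}$ and $i\to\infty$ as $k\to\infty$. Let $P$ consist of $\lceil\varepsilon^{-3}/b\rceil$ of the corresponding points. Then $|P|\le40\varepsilon^{-4}2^i\le40\varepsilon2^k\le2^k$. Also $2\cdot4^i\le4^{k-1}$ by (6). This proves (8).

*Step 2: the induction.* Put $F_0=\widetilde F_0=\{0\}$, let $F_i=\widetilde F_i=\emptyset$ for $0<i<k_0$, and put $y_{k_0-1}=\delta_0$. Subscripts such as $\le k$ will denote unions. For $k\ge k_0$, we construct:

- a set $F_k\subset[4^k,2\cdot4^k)$ with $|F_k|=A2^k$, and its subset $\widetilde F_k$ from Lemma 1;
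- a sequence $y_k$ supported in $[0,2\cdot4^k)$, with $\|y_k\|_1\le2$ and $x\circ y_k=\delta_0$ on $\widetilde F_{\le k}$.

At step $k$, write
$$N=4^k,\quad n=A2^k,\quad\varepsilon=\varepsilon_k,\quad a=\varepsilon2^{-k},\quad r=x\circ y_{k-1}.$$
Let $\tau^2=\sum_{|t|\ge4^{k_0}/2}|x(t)|^2$, which we may assume to be at most $1$, and let
$$\Theta(t)=\sum_{i<k}\frac{1}{2^i(k-i)^2}\sum_{v\in F_i}\big(|x(t-v)|^2+|x(v-t)|^2\big).$$
The set $F_{<k}$ and the support of $y_{k-1}$ lie in $[0,N/2)$. Hence the means of $|r|$ and $\Theta$ over $[N,2N)$ are at most $2a$ and $2A\tau^2/N$, respectively. The set
$$E=\{t\in[N,2N):\ |r(t)|\le200a,\ \ \Theta(t)\le200A\tau^2/N\}$$
therefore omits at most $N/50$ points of $[N,2N)$.

We will always choose $F_k\subset E$. Then the Hilbert–Schmidt norms of $T(F_k,F_i)$ and $T(F_i,F_k)$, for $i<k$, are at most
$$C\tau(k-i)2^{-(k-i)/2}.$$
Summing over the block diagonals, we see that the off-diagonal blocks of $T(\widetilde F_{\le k},F_{\le k})$ form an operator of norm at most $C\tau$. The diagonal blocks are $\alpha$-onto. Hence, for large $k_0$,
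$$T(\widetilde F_{\le k},F_{\le k})\ \text{ is }\ (\alpha/2)\text{-onto}.\tag{9}$$

*Step 3: approximate cancellation.* We find $F_k\subset E$ with $|F_k|=n$, and $u$ supported in $[N,2N)$, such that
$$\|u\|_1\le C\beta_k,\qquad\|r+x\circ u\|_{\ell_2(F_k)}+\|x\circ u\|_{\ell_2(F_{<k})}\le C\beta_k2^{-k/2}.\tag{10}$$
If $k$ is not good, take $u=0$ and any $n$ points of $E$.

Let $k$ be good, and take $b$ and $P$ from (8). Split the ball $\{z\in\mathbb K:|z|\le200a/b\}$ into at most $K\varepsilon^{-2}$ cells of diameter at most $\varepsilon a/b$, where $K\ge1$ is absolute. Put $J=\lceil2Kn\varepsilon^{-2}/|P|\rceil$. By (6) and (8),
$$J|P|\le Cn\varepsilon^{-2}=o(N),\qquad Ja/b\le Cna\varepsilon\le C\varepsilon^2.\tag{11}$$

Choose $s_1,\dots,s_J$ independently and uniformly among the integers in $[5N/4,7N/4)$. Call a pair $(j,p)$ with $p\in P$ *clean* if the point $t=s_j+p$ satisfies
$$s_j\in E,\qquad t\in E,\qquad\sum_{l\ne j}|x(t-s_l)|\le20Ja,\qquad t\notin\bigcup_{l\ne j}(s_l+P).$$
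The sum in the third condition has mean at most $2Ja$. The four conditions therefore fail with probabilities at most $1/25$, $1/25$, $1/10$ and $2J|P|/N$. Fix the points $s_j$ so that at least $J|P|/2$ pairs are clean.

For each $j$, the ratios $r(s_j+p)/x(p)$ of the clean pairs lie in the ball above. Keep the clean pairs whose ratios fall in the most populated cell, and let $z_j$ be one of these ratios. If there is no clean pair for $j$, put $z_j=0$. At least $J|P|\varepsilon^2/(2K)\ge n$ pairs are kept, and they give distinct points $s_j+p$. Let $F_k$ consist of $n$ of these points, and put
$$u=-\sum_jz_j\delta_{s_j}.$$

By (11), $\|u\|_1\le C\varepsilon^2$. For $t\in F_k$,
$$|(r+x\circ u)(t)|\le2b\cdot\frac{\varepsilon a}{b}+\frac{200a}{b}\cdot20Ja\le C\varepsilon a=C\varepsilon^22^{-k}.$$
If $z_j\ne0$, then $s_j\in E$, and so
$$\sum_{v\in F_{<k}}|x(v-s_j)|^2\le C2^k\Theta(s_j)\le C2^{-k}.$$
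These three estimates give (10).

*Step 4: exact cancellation.* By (3), (9) and (10), there is $w$ supported on $F_{\le k}$ with $\|w\|_1\le C\beta_k$ such that
$$x\circ w=-(r+x\circ u)\ \text{ on }\widetilde F_k,\qquad x\circ w=-x\circ u\ \text{ on }\widetilde F_{<k}.$$
Put $y_k=y_{k-1}+u+w$. Then $\|y_k-y_{k-1}\|_1\le C\beta_k$. By (7), we can choose $k_0$ with $C\sum_{k\ge k_0}\beta_k\le1$. This ensures $\|y_k\|_1\le2$ and closes the induction.

The sequences $y_k$ converge in $\ell_1$ to some $y$. We have $(x\circ y)(0)=1$, and $x\circ y$ vanishes on $\Lambda=\bigcup_{k\ge k_0}\widetilde F_k$. If $k\ge k_0$ and $2\cdot4^k\le M<2\cdot4^{k+1}$, then
$$n_\Lambda(M)\ge\alpha A2^k\ge\alpha A\sqrt{M/8}.$$
Since $A$ is arbitrary and $\alpha$ depends only on $x$, the proof is complete. $\Box$

### Proof of Theorem 2(i)

The sequence $\psi$ is nonincreasing and square-summable, so $N\psi(N)^2\to0$. Choose increasing $M_l$ with $\sum_{t\ge1}\psi(\max(t,M_l))^2\le4^{-l}$, and put $a_t=\sum_{l\ge1}\psi(\max(t,M_l))$. Then
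$$a_t\ \text{is nonincreasing},\qquad\sum_{t\ge1}a_t^2\le1,\qquad a_t/\psi(t)\to\infty.\tag{12}$$
Only these properties of $a_t$ will be used.

Let $\xi_t$ be independent and uniform on the unit ball of $\mathbb K$. Put
$$x(0)=1,\qquad x(t)=a_t\xi_t,\qquad x(-t)=-\overline{x(t)}\qquad(t\ge1).$$
Then $\|x\|_\infty=1$, $\|x\|_2^2\le3$, and $\operatorname{Re}X=1$ a.e. We show that, almost surely, $x\circ y$ has $o(\phi(N))$ zeros in $[-N,N]$ for every nonzero $y\in\ell_1$. By Proposition 1, this is sufficient.

*Step 1: a finite family of inputs.* Fix positive integers $B,L,q$. For large $N$, put
$$m=\lceil\phi(N)/q\rceil,\qquad D=\lceil\log^2N\rceil,\qquad J=\lceil m/D\rceil.$$
Let $\mathcal V$ consist of the sequences
$$v=\delta_0+\frac BJ\sum_{j=1}^J\zeta_j\delta_{s_j},\qquad\zeta_j\in\{0,\pm1,\pm\mathrm i\}\cap\mathbb K,\quad0<|s_j|\le N^3,\tag{13}$$
for which $\sum_{|s|\ge L}|v(s)|\le1/4$. We have $|\mathcal V|\le(10N^3)^J=e^{o(m)}$.

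Call a set *spaced* if it lies in $[L,N]$ or in $[-N,-L]$ and its points are at least $L$ apart. For $v\in\mathcal V$, a spaced set $S$, and $\eta>0$,
$$\mathbf P\big(|x\circ v|\le\eta\text{ on }S\big)\le(2\eta/a_N)^{\kappa|S|}.\tag{14}$$
To see this, condition on the values of $x$ outside $S\cup(-S)$. Up to a constant vector, $(x\circ v)|_S$ is then given by
$$\sum_{s\in S}\big(v(t-s)x(s)-v(t+s)\overline{x(s)}\big),\qquad t\in S.$$
We have $v(0)=1$. The two remaining matrices have absolute row and column sums at most $1/4$. So this real-linear map of $x|_S$ is within $1/2$ of the identity in operator norm, and its determinant has modulus at least $2^{-\kappa|S|}$. The coordinates of $x|_S$ are independent and uniform on balls of radii at least $a_N$. This gives (14).

Consider two events.

- (a) For some $v\in\mathcal V$, we have $|x\circ v|\le8B/m$ on a spaced set of $m$ points.
- (b) For some $v\in\mathcal V$, we have $|x\circ v|\le8B\sqrt D/m$ on a spaced set formed by $m$ disjoint pairs, each of diameter at most $D$.

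Put $\chi_N=(N/m)(ma_N)^{-\kappa}$. By (12),
$$\chi_N\le q^{1+\kappa}\big(\psi(N)/a_N\big)^\kappa\to0.$$
There are at most $2(eN/m)^m$ sets in (a) and at most $2(eND/m)^m$ sets in (b). By (14), the probabilities of these events are at most
$$2|\mathcal V|(C\chi_N)^m\qquad\text{and}\qquad2|\mathcal V|\big(C\chi_N^2D^{1+\kappa}m/N\big)^m,$$
where $C$ does not depend on $N$. By regularity, $\sqrt N\le m=O(N^{\gamma'})$ for large $N$. Both bounds are therefore eventually below $2^{-\sqrt N}$.

By the Borel–Cantelli lemma, almost surely the following holds for all $B,L,q$: neither event occurs for large $N$. Fix such a realization of $x$.

*Step 2: reduction of an arbitrary input to this family.* Let $y\in\ell_1$ be nonzero. A shift changes the number of zeros in $[-N,N]$ by $O(1)$, so we may assume that $y(0)=1$. Choose integers $B\ge2\|y\|_1$ and $L$ with $\sum_{|s|\ge L}|y(s)|\le1/32$. Let $q$ be arbitrary.

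Suppose that $N$ is large and $x\circ y$ has at least $16Lm$ zeros in $[-N,N]$. Selecting a sign and a residue class modulo $L$, we obtain a spaced set of $6m+1$ zeros. Among its $6m$ consecutive gaps, either $2m$ exceed $D$ or $4m$ are at most $D$. Accordingly, it contains a set $Z$ of one of two types.

- (A) $Z$ has $2m$ points, with mutual distances greater than $D$. In this case put $x'=x\mathbf 1_{\{|t|\ge D\}}$.
- (B) $Z$ consists of $2m$ disjoint pairs of diameter at most $D$. In this case put $x'=x$.

Let $y'=y\mathbf 1_{\{|s|\le N^3\}}$. Since $a_t\le t^{-1/2}$ and $x\circ y$ vanishes on $Z$,
$$|x\circ y'|\le\|y\|_1/N\le B/m\quad\text{on }Z.\tag{15}$$

We now use Maurey's argument. Define a random pair $(\zeta,s)$ as follows. For each $0<|t|\le N^3$, it equals $(\operatorname{sign}\operatorname{Re}y(t),t)$ with probability $|\operatorname{Re}y(t)|/B$, and $(\mathrm i\operatorname{sign}\operatorname{Im}y(t),t)$ with probability $|\operatorname{Im}y(t)|/B$. With the remaining probability it equals $(0,1)$.

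Form $v$ as in (13) from $J$ independent copies, and put $w=v-y'$. Then $\mathbf Ew=0$ and $\|w\|_1\le2B$. Since $\mathbf E\sum_{|s|\ge L}|v(s)|\le1/16$, we have $v\in\mathcal V$ with probability at least $3/4$. By independence,
$$\mathbf E|(x'\circ w)(t)|^2\le\frac{B^2}J\,\mathbf E|x'(t-s)|^2.$$
Markov's inequality therefore gives some $v\in\mathcal V$ with
$$\sum_{t\in Z}|(x'\circ w)(t)|^2\le\frac{2B^2D}{m}\sup_s\sum_{t\in Z}|x'(t-s)|^2.\tag{16}$$

In case (B), the right side is at most $6B^2D/m$. Hence $|x\circ w|\le B\sqrt{6D}/m$ on at least $m$ of the pairs. Together with (15), this gives event (b).

In case (A), we use $a_d^2\le D^{-1}\sum_{d-D<l\le d}a_l^2$ for $d\ge D$. By the separation of $Z$, the supremum in (16) is at most $2/D$. The Cauchy–Schwarz inequality then gives $\sum_Z|x'\circ w|\le3B$. Each interval $(s-D,s+D)$ contains at most two points of $Z$, so
$$\sum_Z|(x-x')\circ w|\le2\|w\|_1\le4B.$$
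Hence $|x\circ w|\le7B/m$ at $m$ or more points of $Z$. Together with (15), this gives event (a).

Both cases contradict the choice of $x$. So, for large $N$, there are fewer than $16L\lceil\phi(N)/q\rceil$ zeros in $[-N,N]$. Since $q$ is arbitrary and $L$ does not depend on $q$, the proof is complete. $\Box$

### Proof of Theorem 2(ii)

We prove the following statement.

*Let $y$ be finitely supported, let $r=x\circ y$, let $S\subset\mathbb Z$ be finite, and let $\varepsilon>0$. For arbitrarily large $N$, there is a finitely supported $y'$ such that $\|y'-y\|_1\le\varepsilon$, $x\circ y'=r$ on $S$, and $x\circ y'$ has at least $\phi(N)$ zeros in $[N/2,N)$.*

The theorem follows by iteration with summable values of $\varepsilon$. One starts from $y=\delta_0$ and $S=\{0\}$ and adds the new zeros to $S$ at each step. Below, constants may depend on $x,y,S,\varepsilon,\phi$, but not on $N$.

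*Step 1: approximate zeros suffice.* Put $n=\lceil\phi(N)/\alpha\rceil$. It is enough to find, along some sequence $N\to\infty$, a set $F\subset[N/2,N)$ of $n$ points and a finitely supported $u$ such that
$$\|u\|_1\le\varepsilon/2,\qquad n\max_F|r+x\circ u|\to0,\qquad\sqrt n\,\|x\circ u\|_{\ell_2(S)}\to0.\tag{17}$$

Indeed, the translates of $x$ are linearly independent, because a nonzero trigonometric polynomial has finitely many zeros on the circle. So $T(S,S')$ is surjective for some fixed finite $S'$. Take $\widetilde F$ from Lemma 1. The blocks $T(S,F)$ and $T(\widetilde F,S')$ tend to zero in norm, since $x\in\ell_2$. Hence $T(S\cup\widetilde F,S'\cup F)$ is $c$-onto for large $N$, with a fixed $c>0$.

By (3) and (17), a correction of $y+u$ with $\ell_1$-norm $o(1)$ restores the values on $S$ and creates exact zeros on $\widetilde F$. Also $|\widetilde F|\ge\phi(N)$.

*Step 2: selection of the scale.* We take $N=2^k$. Let $I_k=[2^{k-1},2^k)\cap\mathbb Z$, let $\mu_k$ be a median of $|r|$ on $I_k$, and put
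$$\rho_k=2^{-k}\sum_{0\le t<2^k}|r(t)|,\qquad Q=\{t\in I_k:|r(t)|\le\mu_k\}.$$
Then $|Q|\ge N/4$, $\mu_k\le4\rho_k$, and $\rho_{k-j}\le2^j\rho_k$.

If $\mu_k\le2^{-k}$ infinitely often, then (17) holds with $u=0$ and $F\subset Q$, since $n=o(N)$. We may therefore assume that $\mu_k>2^{-k}$ for all $k\ge k_1$.

Let $\psi_k=\psi(2^k)$. By regularity, there is $\theta\in(0,1/2)$ such that $\psi_k\le2^{-2\theta j}\psi_{k-j}$ for $0\le j\le k$. Put
$$g_k=\mu_k^{1-\theta}\rho_k^\theta\le4\rho_k.$$
By (2), $\sum2^kg_k^2<\infty$. By the hypothesis and the condensation test, $\sum2^k\psi_k^2=\infty$. Hence $\liminf g_k/\psi_k=0$.

From now on, $k$ runs through the indices at which $g_k/\psi_k=\min_{k_1\le i\le k}g_i/\psi_i$. There are infinitely many of them, and $g_k/\psi_k\to0$ along them.

Fix $j\ge2$ with $2^{-\theta j}\|y\|_1\le\varepsilon/2$, and put $i=k-j$. For large $k$,
$$(\mu_k/\mu_i)^{1-\theta}=(g_k/g_i)(\rho_i/\rho_k)^\theta\le2^{-\theta j}.$$
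Consequently,
$$\mu_k/\mu_i\le2^{-\theta j}.\tag{18}$$

*Step 3: subtraction of a shifted copy.* At least half of the points of $I_i$ have $|r|\ge\mu_i$, and at most a quarter have $|r|>8\rho_i$. Cover $[\mu_i,8\rho_i]$ by $l=1+\lfloor\log_2(8\rho_i/\mu_i)\rfloor$ dyadic ranges. We obtain $b\ge\mu_i$ and $P\subset I_i$ such that
$$b\le|r|\le2b\ \text{ on }P,\qquad|P|\ge cN/l.$$
Since $\mu_i>2^{-i}$, we have $l=O(\log N)$. Since $\mu_i\ge\mu_k$, $\rho_i\le2^j\rho_k$ and $\rho_k/\mu_k\ge1/4$, we also have
$$l\le C(\rho_k/\mu_k)^\theta=Cg_k/\mu_k.\tag{19}$$

Next,
$$\sum_{0<s<N}|(P+s)\cap Q|=|P||Q|\ge|P|N/4.$$
At most $N/8$ integers $s$ violate the inequality
$$\sum_{t\in S}|r(t-s)|^2\le8|S|\|r\|_2^2/N.\tag{20}$$
Hence some $s$ satisfies (20) and has $m=|(P+s)\cap Q|\ge|P|/8$. In particular, $m/n\to\infty$, because $n=O(N^{\gamma'})$.

For $t\in(P+s)\cap Q$, the ratios $r(t)/r(t-s)$ lie in the ball of radius $\mu_k/b$ in $\mathbb K$. Split this ball into at most $m/n$ cells of diameter at most $C(n/m)^{1/\kappa}\mu_k/b$. One cell contains the ratios for a set $F$ of $n$ points. Let $z$ be one of these ratios, and put
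$$u=-z\,y(\cdot-s),\qquad\text{so that}\qquad x\circ u=-z\,r(\cdot-s).$$

By (18), $|z|\le2^{-\theta j}$, which gives the first condition in (17). The third follows from (20) and $n=o(N)$. Finally, by (19),
$$n\max_F|r+x\circ u|\le Cn(n/m)^{1/\kappa}\mu_k\le Cn(n/N)^{1/\kappa}l\mu_k\le Cg_k/\psi_k\to0.$$
This proves (17) and completes the proof of Theorem 2. $\Box$

## VI. On robustness with respect to noise

Let $x$ and $\Lambda$ be as in part (i) of either theorem, and let $\varepsilon>0$. By Proposition 1, there is a finitely supported $h\in\mathcal H_\Lambda$ with $\|x-h\circ x\|_\infty\le\varepsilon$. It can be found by minimizing this convex function over the kernels in $\mathcal H_\Lambda$ supported in $[-N,N]$, for a sufficiently large $N$.

Suppose that $f\in\mathcal U(x)$ is observed with a bounded noise $\eta$. Then
$$\|f-h\circ(f+\eta)\|_\infty\le\varepsilon+\|h\|_1\|\eta\|_\infty.$$
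As in [2], the recovery is therefore robust for each fixed target accuracy. Our proofs do not bound $\|h\|_1$ or $N$ in terms of $\varepsilon$.

## VII. Discussion and future development

The question of necessary conditions for recoverability in terms of the Z-transform was raised in [2]. For one sequence and $\Lambda=\mathbb Z\setminus\{0\}$, formula (1) gives an analogue of Kolmogorov's formula. If $1/X$ coincides a.e. with the transform of some $y\in\ell_1$, then the least error is $1/\|y\|_1$. Otherwise it is zero. Thus irregularity of $X$ can replace its vanishing. Theorems 1 and 2, together with Proposition 2, show that this mechanism allows recovery from families of sets that no restriction on the size of $X$ can handle.

Several questions remain open. We do not know how far the regularity assumption in Theorem 2 can be relaxed. We also do not know whether the real generator in Theorem 1(i) can always be given a bounded Z-transform. Finally, it would be useful to have explicit kernels with rates of convergence.
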